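\documentclass[preprint,amsmath,amssymb,aps,physrev]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\Red}{Red}
\DeclareMathOperator{\Un}{Un}
\DeclareMathOperator{\Syn}{Syn}

\newtheorem{axiom}{Axiom}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}

\begin{document}

\title{Reconstructing Mutual Information from Lattice Atoms:
Three-Bit Impossibility Proofs and the Hypotheses They Need}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Partial Information Decomposition (PID) divides the information that several sources carry about a target into atoms indexed by antichains.
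Lyu, Clark, and Raviv stated that, for three sources, no function of the atoms returns the mutual information.
They gave an axiomatic version of this theorem, and later a version in which the atoms are prescribed by latent variables.
Both arguments use systems of nine bits.
We use only three pairwise independent bits, whose joint entropy may be two or three.
First, we note that the axiomatic version is false with only its printed hypotheses.
We prove it for nonnegative atoms that are consistent with a two-source PID satisfying independent identity, provided that three-source synergy is additive and vanishes when two sources determine the whole system.
These hypotheses can be satisfied, and the theorem fails if nonnegativity or either synergy condition is removed.
Second, we prove the latent-variable version in a few lines, with no added hypothesis, for every number of sources $N\ge2$.
\end{abstract}

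\maketitle

\section{Introduction}\label{sec:intro}

Shannon's mutual information~\cite{shannon} says how much a collection of sources $\bS$ reveals about a target $T$, but not which sources reveal which part.
The Partial Information Decomposition (PID) of Williams and Beer~\cite{wb} addresses that question by writing $I(\bS;T)$ as a sum of atoms, one for each antichain of groups of sources.

With three sources this program meets an obstacle.
Bertschinger \emph{et al.}~\cite{shared} and Rauh \emph{et al.}~\cite{rauh} studied two fair bits and their exclusive OR, all copied to the target.
Their work shows that nonnegative atoms with the prescribed sums are incompatible with the identity property.
Matthias \emph{et al.}~\cite{matthias} showed that the weaker \emph{independent identity} property~\cite{ince} suffices, and Kolchinsky~\cite{kolchinsky} used the same example against the inclusion-exclusion principle.

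One could try to keep the atoms and replace their sum by another formula.
The main impossibility theorem of Lyu, Clark, and Raviv~\cite[Thm.~2]{lcr} asserts that no formula works (see~\cite{lcr-whole} for the case of partial sums).
Their strategy, which we follow, is to find two systems with equal atoms and unequal mutual information.
They split a nine-bit system into three sub-targets, compute and recombine the atoms, and then treat the exclusive OR example separately.
The simplest proof we know of is in their later paper~\cite[Thm.~1]{lcr-structural}.
It replaces the axioms by an explicit prescription of the atoms, and compares two systems of nine latent bits each.

This paper makes two contributions.
\textit{(i)} The statement printed in~\cite{lcr} cannot be proved, because a known redundancy measure is a counterexample to it.
We prove its conclusion under conditions that all appear elsewhere in~\cite{lcr}: the two-source PID equations, subsystem consistency, independent identity, nonnegative atoms, and two rules for three-source synergy (Theorem~\ref{thm:axiomatic}).
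\textit{(ii)} We prove the theorem of~\cite{lcr-structural} exactly as stated, and extend it to two sources (Theorem~\ref{thm:latent}).
Both proofs compare three independent bits with three bits of even parity.
In each proof, one calculation covers both systems.

Section~\ref{sec:framework} sets out the framework.
Section~\ref{sec:limits} gives the constructions and the two theorems, and Section~\ref{sec:discussion} discusses their scope.
The lemmas and supporting statements are proved in the appendices.

\section{The Decomposition Framework}\label{sec:framework}

All random variables are finite, and information is measured in bits.
As in~\cite[Remark~1]{lcr}, we do not distinguish between variables that determine one another.

\begin{definition}[Redundancy Lattice and Atoms]\label{def:lattice}
For sources $\bS=\{S_1,\dots,S_N\}$, let $\cA(\bS)$ be the set of nonempty antichains of nonempty subsets of $\bS$.
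Write $\beta\preceq\alpha$ if every member of $\alpha$ contains a member of $\beta$.
A family $\Pi$ assigns to each system $(\bS,T)$ a function $\Pi^T_{\bS}:\cA(\bS)\to\mathbb{R}$, whose values are called atoms.
\end{definition}

We abbreviate $\{\{S_1\},\{S_2,S_3\}\}$ to $\{1\}\{23\}$, and we write $\Pi$ for $\Pi^T_{\bS}$ when the system is clear.
The bottom atom $\Pi(\{1\}\cdots\{N\})$ is the redundancy $\Red(S_1,\dots,S_N\to T)$.
The top atom $\Pi(\{1\cdots N\})$ is the synergy $\Syn(S_1,\dots,S_N\to T)$.
For $N=2$, the other two atoms are the unique informations $\Un(S_1\to T|S_2)$ and $\Un(S_2\to T|S_1)$.
For $N=3$ there are $18$ atoms, and $i,j,k$ will denote distinct source indices.

Classical PID requires the atoms below $\{\bA\}$ to sum to $I(\bA;T)$ for every group $\bA$.
We keep this requirement for two-source systems only, since the rule for three sources is the one in question.

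\begin{axiom}[Two-Source PID]\label{ax:two}
In a two-source system, the atoms below $\{1\}$, $\{2\}$, and $\{12\}$ sum to $I(S_1;T)$, $I(S_2;T)$, and $I(S_1,S_2;T)$, respectively.
\end{axiom}

\begin{axiom}[Subsystem Consistency]\label{ax:sub}
If $\bA$ is a pair of sources in a three-source system $(\bS,T)$, then for every $\alpha\in\cA(\bA)$,
\[
\sum_{\beta\in\cA(\bA):\,\beta\preceq\alpha}\Pi^T_{\bA}(\beta)
=\sum_{\beta\in\cA(\bS):\,\beta\preceq\alpha}\Pi^T_{\bS}(\beta).
\]
\end{axiom}

Axiom~\ref{ax:two} is Eqs.~(1) and~(2) of~\cite{lcr}.
Axiom~\ref{ax:sub} is their Eq.~(6) when $\alpha$ has one member, and their Eq.~(8) when $\alpha=\{i\}\{j\}$.

In a three-source system, let $D_i$ and $D_{ij}$ be the sets of antichains $\beta$ with $\beta\preceq\{i\}$ and $\beta\preceq\{ij\}$, respectively.
Give each set $E$ of antichains the weight $w(E)=\sum_{\beta\in E}\Pi(\beta)$.
Given Axiom~\ref{ax:two}, Axiom~\ref{ax:sub} says precisely that
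\begin{equation}\label{eq:weights}
w(D_i)=I(S_i;T),\quad
w(D_{ij})=I(S_i,S_j;T),\quad
w(D_i\cap D_j)=\Red(S_i,S_j\to T).
\end{equation}

\begin{axiom}[Nonnegativity]\label{ax:pos}
Every atom of a three-source system is nonnegative.
\end{axiom}

Ref.~\cite{lcr} uses this in the last inequality of its Appendix~E, and summarizes its Section~IV as a result about nonnegative values.

\begin{property}[Independent Identity]\label{prop:id}
If $S_1$ and $S_2$ are independent and $T=(S_1,S_2)$, then $\Red(S_1,S_2\to T)=0$.
\end{property}

The top atom does not occur in~\eqref{eq:weights}.
Unless it is constrained, one can simply store $I(\bS;T)$ in it.

\begin{property}[Rules for Synergy]\label{prop:syn}
In three-source systems:
\begin{itemize}
\item[(a)] $\Syn(S_1,S_2,S_3\to T)=0$ if two of the sources determine both $T$ and the third source.
\item[(b)] If $(\bS,T)$ and $(\bS',T')$ are independent, then the synergy of their product, which has sources $(S_i,S_i')$ and target $(T,T')$, is the sum of their synergies.
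\end{itemize}
\end{property}

Part~(b) belongs to the additivity property~\cite[Property~1]{lcr}.
Stronger forms of both parts, covering other atoms as well, are used in Steps~1 and~3 of~\cite[Appendix~F]{lcr}.

\section{Limits on Reconstruction from the Atoms}\label{sec:limits}

For a fixed number of sources, call $f:\mathbb{R}^{|\cA(\bS)|}\to\mathbb{R}$ a \emph{reconstruction map} on a class of systems if every system in the class satisfies
\begin{equation}\label{eq:f}
I(\bS;T)=f\bigl((\Pi^T_{\bS}(\beta))_{\beta\in\cA(\bS)}\bigr).
\end{equation}
No regularity is required of $f$.

\subsection{The Printed Statement: Why More Hypotheses Are Needed}

Theorem~2 of~\cite{lcr} concerns real-valued families whose redundancy is symmetric, does not increase when a source is added, equals $I(S_1;T)$ for one source, and satisfies Property~\ref{prop:id}.
It asserts that no such family has a reconstruction map on three-source systems.
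Appendix~\ref{app:printed} verifies the following counterexample.

\begin{observation}\label{obs:printed}
The atoms induced by the measure $I_\wedge$ of Griffith \emph{et al.}~\cite{griffith} satisfy all these hypotheses, as well as subsystem consistency.
Their sum is $I(\bS;T)$ in every system.
\end{observation}

\subsection{Axiomatic Atoms: Two Copy Systems}

\begin{theorem}[No reconstruction from nonnegative consistent atoms]\label{thm:axiomatic}
If $\Pi$ satisfies Axioms~\ref{ax:two}--\ref{ax:pos} and Properties~\ref{prop:id} and~\ref{prop:syn}, then it has no reconstruction map on three-source systems.
\end{theorem}

For the proof, let $x_1,x_2$ be independent fair bits, and choose a third bit in one of two ways.

\paragraph*{The parity triple:} $x_3=x_1\oplus x_2$, where $\oplus$ is addition modulo $2$.

\paragraph*{The independent triple:} $x_3$ is a fair bit independent of $(x_1,x_2)$.

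Both triples consist of pairwise independent fair bits, and their joint entropies are $2$ and~$3$.
The \emph{copy system} of a triple has sources $S_i=x_i$ and target $T=(x_1,x_2,x_3)$.
For the parity triple, this is the example of~\cite{shared,rauh}.
The next lemma is proved in Appendix~\ref{app:copy}.

\begin{lemma}\label{lem:copy}
Under the hypotheses of Theorem~\ref{thm:axiomatic}, both copy systems have $\Pi(\{1\})=\Pi(\{2\})=\Pi(\{3\})=1$, and all their other atoms are zero.
\end{lemma}

Theorem~\ref{thm:axiomatic} follows, because~\eqref{eq:f} would require $f$ to take both values $2$ and $3$ at one point.

\begin{remark}
For the parity copy system, Ref.~\cite{lcr} places the three unit atoms at $\{i\}\{jk\}$ instead.
All three of these antichains lie in $D_{12}$, which has weight $2$ by~\eqref{eq:weights}.
That placement is therefore unavailable to nonnegative atoms that are consistent with a two-source PID.
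\end{remark}

In view of~\cite{rauh}, one might suspect that Theorem~\ref{thm:axiomatic} holds only because its hypotheses contradict each other.
The following proposition rules this out.
It is proved in Appendix~\ref{app:sharp} and is not used in either theorem.

\begin{proposition}\label{prop:sharp}
On systems with at most three sources, some family satisfies all the hypotheses of Theorem~\ref{thm:axiomatic}.
If any one of Axiom~\ref{ax:pos}, Property~\ref{prop:syn}(a), and Property~\ref{prop:syn}(b) is removed, then some family satisfies the remaining hypotheses and has a reconstruction map.
\end{proposition}

\subsection{Prescribed Atoms: Any Number of Sources}

The later version of the theorem assumes none of the axioms above.
It uses the following model~\cite[Def.~6 and Lemma~4]{lcr-structural}.

\begin{definition}[Antichain-Realizable Systems]\label{def:latent}
Take variables $x_1,\dots,x_m$ and sets $J_1,\dots,J_N,J_T\subseteq\{1,\dots,m\}$ with $J_T\subseteq\bigcup_iJ_i$.
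Put $S_i=(x_\ell)_{\ell\in J_i}$ and $T=(x_\ell)_{\ell\in J_T}$.
The system is antichain-realizable if
\begin{itemize}
\item[(i)] $\ell\in J_T$ whenever $T$ determines $x_\ell$;
\item[(ii)] the components of each source are mutually independent; and
\item[(iii)] for each $\ell\in J_T$, each group of sources either determines $x_\ell$ or is independent of it.
\end{itemize}
For nonconstant $x_\ell$ with $\ell\in J_T$, let $\alpha(x_\ell)$ be the antichain of minimal groups that determine it.
The atoms of the system are
\begin{equation}\label{eq:prescribed}
\Pi(\alpha)=H\bigl((x_\ell:\ell\in J_T,\ \alpha(x_\ell)=\alpha)\bigr).
\end{equation}
\end{definition}

\begin{theorem}[No reconstruction from prescribed atoms]\label{thm:latent}
For every $N\ge2$, the atoms~\eqref{eq:prescribed} have no reconstruction map on antichain-realizable systems with $N$ sources.
\end{theorem}

For $N\ge3$ this is~\cite[Thm.~1]{lcr-structural}.
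We use the same two triples, with $T=(x_1,x_2,x_3)$ and $S_2=\dots=S_N=x_3$.
The first source sees everything: $S_1=(x_1,x_2)$ for the parity triple, and $S_1=(x_1,x_2,x_3)$ for the independent triple.
The next lemma is proved in Appendix~\ref{app:latent}.

\begin{lemma}\label{lem:latent}
Both systems are antichain-realizable.
In both, $\Pi(\{1\})=2$, $\Pi(\{1\}\cdots\{N\})=1$, and all other atoms are zero.
\end{lemma}

Their mutual informations are again $2$ and $3$, which proves Theorem~\ref{thm:latent}.

\section{Discussion}\label{sec:discussion}

\subsection{Summary of Results}

Both theorems come down to the classical fact that pairwise independence does not imply independence.
Under Axioms~\ref{ax:two}--\ref{ax:pos} and Property~\ref{prop:id}, the two-source subsystems of our copy systems fix $17$ of the $18$ atoms, and they do so identically.
Property~\ref{prop:syn} fixes the last one.
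In the systems of Lemma~\ref{lem:latent}, each atom is the entropy of at most two of the bits, so no atom detects the parity constraint.

\subsection{Limitations}

Neither theorem excludes every decomposition on the antichain lattice, as Observation~\ref{obs:printed} shows.
Theorem~\ref{thm:axiomatic} is a corrected form of~\cite[Thm.~2]{lcr}, with hypotheses absent from the printed statement, and other corrections may be possible.
Theorem~\ref{thm:latent} already holds for two sources, where nonnegative decompositions with the correct sum exist~\cite{broja}.
It should therefore be read as a limitation of the prescription~\eqref{eq:prescribed}, and not of the lattice alone.

\appendix

\section{Proof of Lemma~\ref{lem:copy}}\label{app:copy}

Step~1 is a form of the lattice monotonicity of~\cite{wb}.
Step~2 uses the inclusion-exclusion count familiar from~\cite{rauh,matthias}.

\begin{proof}
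\textbf{Step 1:} Pairs have no redundancy.
In any three-source system we have $D_1\cap D_2\subseteq(D_1\cap D_3)\cup(D_{23}\setminus D_3)$.
Hence~\eqref{eq:weights} and Axiom~\ref{ax:pos}, applied to sources $(x_i,x_j,y)$, give
\[
0\le\Red(x_i,x_j\to T)\le\Red(x_i,y\to T)+I(x_j;T\mid y).
\]
Take $y=x_j$ for the parity triple and $y=(x_j,x_k)$ for the independent triple.
Then $x_i$ and $y$ are independent and $(x_i,y)$ is equivalent to $T$, so the first term on the right vanishes by Property~\ref{prop:id}.
The second vanishes because $y$ determines $x_j$.

\textbf{Step 2:} The atoms below the top.
In either copy system, Step~1 and~\eqref{eq:weights} give
\[
w(D_i\cap D_j)=0,\qquad
w\bigl(D_{ij}\setminus(D_i\cup D_j)\bigr)=2-1-1+0=0.
\]
The first set consists of the antichains having both $\{i\}$ and $\{j\}$ as members.
The second consists of those having $\{ij\}$ as a member.
By Axiom~\ref{ax:pos}, all these atoms vanish.
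Only $\{1\}$, $\{2\}$, $\{3\}$, and $\{123\}$ remain, so $\Pi(\{i\})=w(D_i)=1$.

\textbf{Step 3:} The top atom.
For the parity triple it vanishes by Property~\ref{prop:syn}(a).
The independent copy system is the product of the independent systems $(x_1,x_2,0)\to(x_1,x_2)$ and $(0,0,x_3)\to x_3$, where $0$ is a constant source.
Each factor has zero synergy by~(a), so the product has zero synergy by~(b).
\end{proof}

\section{Proof of Lemma~\ref{lem:latent}}\label{app:latent}

\begin{proof}
Conditions (i) and (ii) hold by construction.
A group containing $S_1$ determines all three bits.
Any other nonempty group is equivalent to $x_3$, which is independent of $x_1$ and independent of $x_2$.
Thus (iii) holds, $\alpha(x_1)=\alpha(x_2)=\{1\}$, and $\alpha(x_3)=\{1\}\cdots\{N\}$.
By~\eqref{eq:prescribed}, the only nonzero atoms are $H(x_1,x_2)=2$ and $H(x_3)=1$.
\end{proof}

\section{Proof of Observation~\ref{obs:printed}}\label{app:printed}

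\begin{proof}
For an antichain $\alpha$, let $Q_\alpha$ be the G\'acs--K\"orner common part~\cite{gk} of its members.
This is the finest variable that is almost surely a function of each group in $\alpha$.
For every set of sources $\bB$, define the atoms recursively from the bottom of the lattice by
\[
\sum_{\beta\in\cA(\bB):\,\beta\preceq\alpha}\Pi^T_{\bB}(\beta)=I(Q_\alpha;T),
\qquad\alpha\in\cA(\bB).
\]
The right side does not depend on $\bB$, which gives subsystem consistency.
It equals $I(\bA;T)$ when $\alpha=\{\bA\}$, so the atoms of every system sum to its mutual information.

The redundancy is $I(Q_{\{1\}\cdots\{N\}};T)$.
It is symmetric and nonnegative, and equals $I(S_1;T)$ for $N=1$.
Adding a source coarsens the common part, so it cannot increase the redundancy.
Finally, a common function of two independent sources is constant, which gives Property~\ref{prop:id}.
\end{proof}

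In the parity copy system, this family has $\Pi(\{i\}\{jk\})=1$ and $\Pi(\{12\}\{13\}\{23\})=2-3=-1$.
The need for such a subtraction was noted in~\cite{shared}.
The computation for this system in~\cite[Appendix~F]{lcr} does not evaluate the atom $\{12\}\{13\}\{23\}$.

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
For one source, let the single atom be $I(S_1;T)$.
For two sources, use the decomposition of Bertschinger \emph{et al.}~\cite{broja}.
It has nonnegative atoms and satisfies Axiom~\ref{ax:two} and Property~\ref{prop:id}.
By~\cite[Prop.~2]{triangle}, for all finite $X,Y,Z,T$ it also satisfies
\begin{equation}\label{eq:triangle}
\Un(X\to T|Z)\le\Un(X\to T|Y)+\Un(Y\to T|Z).
\end{equation}
For three sources, write $R_{ij}=\Red(S_i,S_j\to T)$ and $r=\min\{R_{12},R_{13},R_{23}\}$.
Set
\begin{align*}
\Pi(\{1\}\{2\}\{3\})&=r, & \Pi(\{i\})&=I(S_i;T)-R_{ij}-R_{ik}+r,\\
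\Pi(\{i\}\{j\})&=R_{ij}-r, & \Pi(\{ij\})&=\Syn(S_i,S_j\to T),
\end{align*}
and let all other atoms be zero.
Summing gives~\eqref{eq:weights}, and Property~\ref{prop:syn} holds because the top atom is always zero.
Only the sign of $\Pi(\{i\})$ needs checking.
If $r$ equals $R_{ij}$ or $R_{ik}$, this atom is a two-source unique information.
If $r=R_{jk}$, it equals
\[
\Un(S_j\to T|S_i)+\Un(S_i\to T|S_k)-\Un(S_j\to T|S_k),
\]
which is nonnegative by~\eqref{eq:triangle}.
This proves the first claim.
For the second, we modify this family in three ways.

\emph{Without Property~\ref{prop:syn}(a).}
Let the top atom be $I(\bS;T)$, which is nonnegative and additive.
Then $f$ returns the top atom.

\emph{Without Property~\ref{prop:syn}(b).}
Let the top atom be $I(\bS;T)-\max_{i\ne j}I(S_i,S_j;T)$, which is nonnegative and satisfies~(a).
Then $f=\Pi(\{123\})+\max_{i\ne j}w(D_{ij})$.

\emph{Without Axiom~\ref{ax:pos}.}
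Put $\delta=w(\cA(\bS))-I(\bS;T)$.
Add $\delta$ to each of the three atoms $\{i\}\{jk\}$, and subtract $\delta$ from each of $\{1\}$, $\{2\}$, $\{3\}$, and $\{12\}\{13\}\{23\}$.
Every set in~\eqref{eq:weights} receives equally many additions and subtractions, while the total weight changes by $-\delta$.
Then $f$ is the sum of the atoms.
\end{proof}

\end{document}
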